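\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathbb{R}_{\mathrm{an}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

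\title{On a sharp threshold for the piecewise smoothness of regularization paths with several regularization terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-following methods for regularized optimization problems rely on the path being made of finitely many pieces which stay smooth up to the points where they meet. We ask whether this is the case for $p$ fixed piecewise differentiable regularization terms, without convexity or constraint qualifications, when a generic linear term is added to a sufficiently smooth objective. The answer depends on $p$. If the selection functions are $C^r$, $r \geq 2$, and tame (for example, analytic or semialgebraic), then the critical regularization path is locally contained in finitely many closed $p$-dimensional submanifolds, which are $C^{r-1}$ for $p = 1$ and $C^1$ for $p = 2$. Without tameness, for $C^{p+2}$ selection functions and $p \leq 2$, each tangent cone of the path still lies in finitely many $p$-dimensional subspaces. For $p \geq 3$ both conclusions can fail for an open set of linear terms, even with convex piecewise quadratic regularization terms, but generically they fail only in codimension three. Finally, for strongly convex problems with analytic pieces, we show that for every $p$ and every linear term, the solution map becomes piecewise analytic after local blowings-up of the space of positive parameters.
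\end{abstract}

\section{Introduction}

Many optimization problems are solved with additional terms in the objective which favor solutions of a desired kind. Frequently there is more than one such term, and each has its own weight. For an objective $f : \R^n \to \R$ and \emph{regularization terms} $g_1, \dots, g_p : \R^n \to \R$, this leads to
\begin{align*}
    \min_{x \in \R^n} f(x) + \lambda_1 g_1(x) + \dots + \lambda_p g_p(x), \qquad \lambda \in \R^p_{\geq 0}.
\end{align*}
Examples with $p > 1$ are the elastic net \cite{ZH}, exact penalty methods with separate weights for different groups of constraints, and weighted sums in multiobjective optimization.

Since good weights are rarely known in advance, one would like to compute the solutions for all $\lambda$. They form the \emph{regularization path}, which we expect to be $p$-dimensional. For $p = 1$, the path is piecewise linear for the Lasso, the support-vector machine and related problems \cite{EHJT,HRTZ,RZ}, and piecewise smooth paths were studied in \cite{ZL,BGP}. Gebken, Bieker and Peitz \cite{GBP} considered an arbitrary \emph{piecewise differentiable} regularization term. They gave five conditions which together imply that the critical regularization path is the projection of a smooth manifold around a given point. They suggested that the whole path is piecewise smooth, and they expected similar results for piecewise differentiable objectives and for any number of regularization terms. Their theorem does not describe the path at the \emph{kinks}, where one of the conditions fails. At a kink, a path-following method has to choose a new tangent space, so one needs to know whether there are finitely many candidates and whether the pieces of the path extend smoothly through that point.

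Results of this type are known under additional hypotheses. For smooth strongly convex problems, the solution depends smoothly on the weights \cite{HHIKT}. Strongly stable minimizers of nonlinear programs, projections onto convex sets and proximal mappings of convex piecewise $C^2$-functions are piecewise $C^1$ if the active gradients satisfy a constant rank condition or a variant of it \cite{RD,PR,MQS}. Without such a condition, the solution of a parametric program need not even be Lipschitz continuous (see \cite{Rob} and the survey \cite{MAC}). The generic classification of one-parametric programs in \cite{JJT} perturbs all functions, whereas regularization terms are fixed by design and may be degenerate. For a fixed semialgebraic problem, a generic linear perturbation makes the critical points nondegenerate \cite{BDL,DIL}. This describes the path at typical parameters, but not at its kinks.

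In this article we determine how smooth the path is at all of its points, when the regularization terms are fixed and only a linear term $-v^\top x$ is added to $f$. We regard the path as a set of pairs $(x,\lambda)$ and call it \emph{piecewise $C^s$} if it is locally contained in finitely many closed $p$-dimensional $C^s$-submanifolds. For strongly convex problems, this means that the solution map is itself piecewise differentiable. Our results are the following.
\begin{itemize}
    \item Let the selection functions be tame and $C^r$, $r \geq 2$, and let $f$ be $C^r$ and $C^{p+2}$. For almost every $v$, the critical regularization path is piecewise $C^{r-1}$ outside a set of codimension two and piecewise $C^1$ outside a set of codimension three (Theorem \ref{thm:tame}). In particular, it is piecewise $C^1$ everywhere if $p \leq 2$.
    \item Let all data be $C^{p+2}$, but not necessarily tame. For almost every $v$, outside a set of codimension three, the tangent cone of the path lies in finitely many $p$-dimensional subspaces, which can be computed from first and second derivatives (Theorem \ref{thm:flat}).
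    \item Both codimensions are sharp. For $p = 2$, the class $C^1$ cannot be replaced by $C^{1,\alpha}$ for any fixed $\alpha > 0$, and for $p \geq 3$ the tangent cone can be curved. This happens for fixed convex piecewise polynomial regularization terms, every $f \in C^2$ and an open set of $v$ (Theorem \ref{thm:sharp}).
    \item Let $f$ be strongly convex and analytic and let the regularization terms be convex and piecewise analytic. For every $p$ and every $v$, the solution map on $\R^p_{>0}$ is piecewise analytic after local blowings-up (Theorem \ref{thm:blowup}).
\end{itemize}
The first two results need neither convexity nor Clarke regularity nor a constraint qualification, and they allow for a nonsmooth part in the objective. Thus, for tame data and in the above sense, regularization paths are generically piecewise smooth for one and for two regularization terms, and in general they are not for three.

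The threshold has a simple explanation. Every piece of the path solves the Lagrange system for some smooth constraints $c(x) = 0$, and the multipliers are bounded because they come from convex combinations. Where the gradients of $c$ become dependent, one therefore loses a dimension in $x$ and another one in the normal space, so this occurs only in codimension two. In codimension two, the constraint manifold merely has a boundary, and we show that the resulting ambiguity of the multiplier does not affect the tangent space of the path. In codimension three, the constraint manifold can be a circular cone.

Section \ref{sec:basic} collects the required facts on piecewise differentiable functions and tame geometry. Section \ref{sec:structure} contains the structural results. In Section \ref{sec:examples} we show that they are sharp and apply them to proximal mappings and exact penalty methods. Section \ref{sec:conclusion} lists open questions.

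\section{Basic concepts} \label{sec:basic}

Throughout, $\|\cdot\|$ is the Euclidean norm, submanifolds are embedded, and a manifold of negative dimension is empty. The class $C^\omega$ consists of the real analytic functions, and $r - 1 := r$ for $r \in \{\infty,\omega\}$.

\subsection{Piecewise differentiable functions}

A continuous map $g$ on an open set is a \emph{$PC^r$-function} if there are finitely many $C^r$-maps $g^1, \dots, g^k$, called \emph{selection functions}, with $g(x) \in \{g^1(x), \dots, g^k(x)\}$ for all $x$. It is $PC^r$ \emph{around} a point if this holds on a neighborhood of that point. A selection function $g^i$ is \emph{active} at $x$ if $g^i(x) = g(x)$, and \emph{essentially active} if $x \in \cl(\interior(\{g = g^i\}))$. A real-valued $PC^1$-function is locally Lipschitz continuous, and its Clarke subdifferential is
\begin{align} \label{eq:subdiff}
    \partial g(x) = \conv(\{ \nabla g^i(x) : g^i \text{ is essentially active at } x \}),
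\end{align}
see Corollary 4.1.1 and Proposition 4.3.1 in \cite{Sch}.

\subsection{Piecewise smooth sets}

The \emph{tangent cone} of a set $S \subseteq \R^N$ at $z \in \cl(S)$ consists of all limits of $(z^\nu - z)/t_\nu$ with $z^\nu \in S$ and $t_\nu \downarrow 0$. In the next definition the dimension $d$ is fixed. For regularization paths it will always be $p$.

\begin{definition}
    Let $S \subseteq \R^N$ and $z \in \cl(S)$.
    \begin{itemize}
        \item[a)] $S$ is \emph{piecewise $C^s$} at $z$, $s \geq 1$, if there are an open neighborhood $U$ of $z$ and finitely many $d$-dimensional $C^s$-submanifolds, each closed in $U$, whose union contains $S \cap U$. The term \emph{piecewise $C^{1,\alpha}$} is defined in the same way.
        \item[b)] $S$ is \emph{piecewise flat} at $z$ if its tangent cone at $z$ is contained in finitely many $d$-dimensional linear subspaces.
    \end{itemize}
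\end{definition}

A piecewise $C^1$ set is piecewise flat. The closedness in a) is essential: a circular cone in $\R^3$ is a finite union of smooth manifolds, but it is not piecewise flat at its vertex. For graphs, both notions have a familiar meaning.

\begin{lemma} \label{lem:graph}
    Let $x(\cdot)$ be a locally Lipschitz continuous map from an open subset of $\R^p$ to $\R^n$, let $S$ be its graph and let $z^0 = (x(\lambda^0),\lambda^0)$.
    \begin{itemize}
        \item[a)] $S$ is piecewise $C^s$ at $z^0$ if and only if $x(\cdot)$ is $PC^s$ around $\lambda^0$. The same holds for $C^{1,\alpha}$.
        \item[b)] $S$ is piecewise flat at $z^0$ if and only if $x(\cdot)$ is directionally differentiable at $\lambda^0$ with a piecewise linear directional derivative.
    \end{itemize}
\end{lemma}
\begin{proof}
    See Section \ref{SM:graph} of the supplementary material.
\end{proof}

\subsection{Tame geometry}

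We fix an o-minimal structure on the real field \cite{vdD,DM} and call a function on $\R^n$ \emph{tame} if its restriction to every bounded ball is definable. The reader may think of the structure $\Ran$ of globally subanalytic sets, for which all analytic and all semialgebraic functions are tame. Closures, projections and derivatives of definable objects are definable. We also use the following facts.
\begin{itemize}
    \item[(T1)] A nonempty definable set $A$ satisfies $\dim(\cl(A) \setminus A) < \dim A$. For a definable map on $A$, the values with infinite fibers form a definable set of dimension less than $\dim A$ (\cite{vdD}, Chapter 4).
    \item[(T2)] For every $s \in \mathbb{N}$, a definable set has a finite definable $C^s$ Whitney stratification which is compatible with finitely many given definable sets, and on whose strata finitely many given definable maps are $C^s$ (\cite{DM}, 4.2 and 4.8). This includes the following property. Let $X, X'$ be distinct strata, and let $x^\nu \in X'$ and $y^\nu \in X$ both converge to $x \in X$. If $T_{x^\nu}X' \to T$ and $(x^\nu - y^\nu)/\|x^\nu - y^\nu\| \to w$, then $T_x X \subseteq T$ and $w \in T$.
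    \item[(T3)] Every definable set is a finite union of definable \emph{quasiconvex} sets $A$. This means that for some $C$, any $y, y' \in A$ are joined in $A$ by a path of length at most $C\|y - y'\|$ \cite{Kur,KuPa}.
    \item[(T4)] In $\Ran$, continuous definable maps on compact sets are H\"older continuous, and a continuous definable function on $[0,\varepsilon)$ is a convergent Puiseux series near $0$ \cite{BM,DM}.
\end{itemize}

For a $C^1$-submanifold $\cN$ and $y \in \cl(\cN)$, let $\cT_\cN(y)$ be the set of all limits of tangent spaces $T_{y^\nu}\cN$ with $y^\nu \in \cN$ and $y^\nu \to y$. Combining (T3) with Whitney's extension theorem gives the following criterion.

\begin{lemma} \label{lem:cover}
    Let $\cN$ be a definable $d$-dimensional $C^1$-submanifold and $y^0 \in \cl(\cN)$. Assume that $\cT_\cN(y)$ is finite for all $y \in \cl(\cN)$ near $y^0$. Then near $y^0$, $\cN$ is contained in finitely many $d$-dimensional $C^1$-submanifolds through $y^0$ whose tangent spaces at $y^0$ belong to $\cT_\cN(y^0)$. In $\Ran$, they can be chosen to be $C^{1,\alpha}$ for some $\alpha > 0$.
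\end{lemma}
\begin{proof}
    See Section \ref{SM:cover} of the supplementary material.
\end{proof}

\section{The structure of the regularization path} \label{sec:structure}

Let $p \geq 1$, let $f : \R^n \to \R$ be $C^2$ and let $g_0, \dots, g_p : \R^n \to \R$ be $PC^2$ with selection functions $g_j^i$. The function $g_0$ is a nonsmooth part of the objective and may be zero. For $v \in \R^n$ we consider
\begin{align} \label{eq:problem}
    \min_{x \in \R^n} f(x) - v^\top x + g_0(x) + \sum_{j=1}^p \lambda_j g_j(x)
\end{align}
and its \emph{critical regularization path}
\begin{align*}
    C_v := \Big\{ (x,\lambda) \in \R^n \times \R^p_{\geq 0} : v \in \nabla f(x) + \partial g_0(x) + \sum_{j=1}^p \lambda_j \partial g_j(x) \Big\}.
\end{align*}
It contains all pairs for which $x$ is a Clarke critical point of \eqref{eq:problem}, and in particular all local minimizers. For $p = 1$, $g_0 = 0$ and $v = 0$, its projection to $\R^n$ is the set $R_c$ of \cite{GBP}. Each of our three structural theorems uses one of the following assumptions.

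\begin{assumption} \label{B1}
    The function $f$ and all selection functions are $C^{p+2}$.
\end{assumption}

\begin{assumption} \label{B2}
    All selection functions are tame and $C^r$, where $r \in \{2,3,\dots\} \cup \{\infty,\omega\}$. The function $f$ is both $C^r$ and $C^{p+2}$.
\end{assumption}

\begin{assumption} \label{B3}
    The function $f$ is strongly convex, $g_0, \dots, g_p$ are convex, and $f$ and all selection functions are analytic.
\end{assumption}

Whenever $f$ is strongly convex and all $g_j$ are convex, \eqref{eq:problem} has a unique solution $x_v(\lambda)$, and $C_v$ is the graph of the \emph{solution map} $x_v$. Adding the quadratic growth inequalities at $x = x_v(\lambda)$ and $x' = x_v(\lambda')$ gives $\mu\|x - x'\|^2 \leq \sum_j |\lambda_j - \lambda_j'|\,|g_j(x) - g_j(x')|$ for some $\mu > 0$. Since $x_v$ is locally bounded, it is therefore locally Lipschitz continuous, and Lemma \ref{lem:graph} applies on $\R^p_{>0}$.

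As in \cite{GBP}, we first use an argument of Carath\'eodory type to cover the path by the solution sets of smooth problems. A \emph{system} is a pair $\sigma = (\ell,c)$, where
\begin{align*}
    \ell(x,\lambda) = f(x) + g_0^{i_0}(x) + \sum_{j=1}^p \lambda_j g_j^{i_j}(x)
\end{align*}
for some indices $i_0, \dots, i_p$, and $c : \R^n \to \R^m$, $m \geq 0$, lists some of the differences $g_j^i - g_j^{i_j}$. There are finitely many systems. Let
\begin{align*}
    M := \{ x \in \R^n : c(x) = 0, \ \rk Dc(x) = m \},
\end{align*}
which is empty or a manifold of dimension $n - m$. We call $b \in \R^m$ a \emph{multiplier} at $(x,\lambda)$ if
\begin{align} \label{eq:lagrange}
    \nabla_x \ell(x,\lambda) + Dc(x)^\top b = v,
\end{align}
and we set
\begin{align*}
    S_v^\sigma := \{ (x,\lambda) \in M \times \R^p : \text{there is a multiplier } b \text{ with } \|b\| \leq 1 + \|\lambda\|_1 \}.
\end{align*}

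\begin{lemma} \label{lem:decomp}
    It holds $C_v \subseteq \bigcup_\sigma S_v^\sigma$. Moreover, there is a multiplier at every point of $\cl(S_v^\sigma)$.
\end{lemma}
\begin{proof}
    Let $(x,\lambda) \in C_v$ and $\lambda_0 := 1$. By \eqref{eq:subdiff},
    \begin{align*}
        v = \nabla f(x) + \sum_{j=0}^p \lambda_j \sum_i \beta_{ji} \nabla g_j^i(x),
    \end{align*}
    where each $(\beta_{ji})_i$ is a vector of convex coefficients supported on active selection functions. Choose such a representation with the fewest nonzero coefficients. For each $j$ pick $i_j$ with $\beta_{j i_j} > 0$, and let $c$ list the differences $g_j^i - g_j^{i_j}$ with $i \neq i_j$ and $\beta_{ji} > 0$. By minimality, only indices $j$ with $\lambda_j > 0$ occur in $c$. We have $c(x) = 0$, and the numbers $\lambda_j \beta_{ji}$ form a multiplier of norm at most $1 + \|\lambda\|_1$.

    Suppose that $Dc(x)^\top \theta = 0$ with $\theta \neq 0$. Add $t\theta_{ji}/\lambda_j$ to each $\beta_{ji}$ occurring in $c$ and subtract the same amount from $\beta_{j i_j}$. This preserves the representation. Increasing $t$ until a coefficient vanishes contradicts minimality, so $x \in M$. The last statement follows from the bound on $b$.
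\end{proof}

From now on we fix a system and write $S_v$ for $S_v^\sigma$. Our task is to understand $S_v$ near those points of its closure at which $Dc$ is not surjective.

\subsection{Candidates for the tangent spaces}

For $x \in c^{-1}(0)$ let $K(x) := \ker Dc(x)$, and consider the linear space of symmetric bilinear forms
\begin{align*}
    \cQ(x) := \big\{ \nabla^2 (\theta^\top c)(x)\big|_{K(x) \times K(x)} : \theta \in \R^m, \ Dc(x)^\top \theta = 0 \big\}.
\end{align*}
In singularity theory this is known as the intrinsic second derivative of $c$ \cite{GG}. We define
\begin{align*}
    Q(x) &:= \{ w \in K(x) : q(w,w) = 0 \ \ \forall q \in \cQ(x) \}, \\
    K_0(x) &:= \{ w \in K(x) : q(w,\cdot) = 0 \ \ \forall q \in \cQ(x) \}, \qquad \kappa(x) := \dim K(x) - \dim K_0(x).
\end{align*}
So $\kappa(x)$ is the number of variables on which the forms actually depend. For $x \in M$ we have $\cQ(x) = \{0\}$ and $\kappa(x) = 0$. A linear subspace $T \subseteq Q(x)$ is called \emph{isotropic}. By polarization, all forms in $\cQ(x)$ vanish on $T \times T$.

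Let $(x,\lambda) \in \cl(S_v)$ and let $b$ be a multiplier there. Put
\begin{align*}
    A_b := \nabla_x^2 \ell(x,\lambda) + \nabla^2 (b^\top c)(x), \qquad B := \big( \nabla g_1^{i_1}(x), \dots, \nabla g_p^{i_p}(x) \big) \in \R^{n \times p}.
\end{align*}
To an isotropic subspace $T$ we assign
\begin{align} \label{eq:V}
    V(T) := \{ (w,\delta) \in T \times \R^p : A_b w + B\delta \perp T \}.
\end{align}
Two multipliers differ by an element of $\ker Dc(x)^\top$. Since $T$ is isotropic, $V(T)$ does not depend on the choice of $b$.

To control the dimension of $V(T)$, we apply Sard's theorem on suitable subsets. A \emph{patch} consists of a $C^{p+1}$-submanifold $X \subseteq \R^n$ and a list $\hat c$ of $\rho$ components of $c$ such that $D\hat c$ is surjective at all points of $X$, the \emph{defect} $e := n - \dim X - \rho$ is nonnegative, and
\begin{align*}
    \Psi : X \times \R^p \times \R^\rho \to \R^n, \quad (x,\lambda,\hat b) \mapsto \nabla_x \ell(x,\lambda) + D\hat c(x)^\top \hat b
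\end{align*}
is $C^{p+1}$. The patch \emph{carries} a point $(x,\lambda) \in \cl(S_v)$ if $x \in X$ and $\rk Dc(x) = \rho$.

\begin{lemma} \label{lem:sard}
    Let a patch with defect $e$ be given. For almost every $v \in \R^n$ it holds:
    \begin{itemize}
        \item[a)] The points carried by the patch lie in a $C^1$-submanifold of dimension $p - e$.
        \item[b)] At each of these points, $\dim V(T) = p$ for every isotropic subspace $T \supseteq T_x X$.
    \end{itemize}
\end{lemma}
\begin{proof}
    The domain of $\Psi$ has dimension $n + p - e \leq n + p$, and $\Psi$ is $C^{p+1}$. By Sard's theorem \cite{Sard}, almost every $v$ is a regular value. Then $\Psi^{-1}(v)$ is a manifold of dimension $p - e$. On it, $\hat b$ is a $C^1$-function of $(x,\lambda)$, so the projection to $(x,\lambda)$ is an embedding. At a carried point, $Dc(x)^\top$ and $D\hat c(x)^\top$ have the same image. Hence there is a multiplier $b$ which consists of some $\hat b$ and zeros, and $(x,\lambda,\hat b) \in \Psi^{-1}(v)$. This shows a).

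    Surjectivity of $D\Psi$ at this point means that
    \begin{align*}
        A_b(T_x X) + \im B + \im D\hat c(x)^\top = \R^n.
    \end{align*}
    The orthogonal projection $P_T$ onto $T \subseteq K(x)$ annihilates the last summand. Thus $(w,\delta) \mapsto P_T(A_b w + B\delta)$ maps $T \times \R^p$ onto $T$, and its kernel $V(T)$ has dimension $p$.
\end{proof}

\subsection{The structure of the tangent cone}

The spaces $V(T)$ cover the tangent cone of $S_v$ as soon as finitely many of the $T$ cover $Q(x)$.

\begin{lemma} \label{lem:cone}
    Let $(x,\lambda) \in \cl(S_v)$ and assume that $Q(x) = T_1 \cup \dots \cup T_l$ for linear subspaces $T_a$. Then the tangent cone of $S_v$ at $(x,\lambda)$ is contained in $V(T_1) \cup \dots \cup V(T_l)$.
\end{lemma}
\begin{proof}
    Let $(x^\nu,\lambda^\nu) = (x,\lambda) + t_\nu (w,\delta) + o(t_\nu)$ be points of $S_v$. After passing to a subsequence, their multipliers $b^\nu$ converge to a multiplier $b$ at $(x,\lambda)$. From $c(x^\nu) = c(x) = 0$ we get $w \in K(x)$. If $Dc(x)^\top \theta = 0$, then
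    \begin{align*}
        0 = \theta^\top c(x^\nu) = \tfrac12 t_\nu^2 \, w^\top \nabla^2(\theta^\top c)(x) w + o(t_\nu^2).
    \end{align*}
    Hence $w \in Q(x)$, say $w \in T_a$. For $u \in K(x)$, equation \eqref{eq:lagrange} at both points gives
    \begin{align*}
        u^\top \big( \nabla_x \ell(x^\nu,\lambda^\nu) - \nabla_x \ell(x,\lambda) + (Dc(x^\nu) - Dc(x))^\top b^\nu \big) = 0.
    \end{align*}
    Dividing by $t_\nu$ and taking the limit yields $A_b w + B\delta \perp K(x)$. In particular, $(w,\delta) \in V(T_a)$.
\end{proof}

Next we show that $\kappa$ is the codimension in which a degeneracy occurs. The construction resembles that of the Thom--Boardman strata \cite{GG}, but $c$ is not assumed to be generic.

\begin{lemma} \label{lem:patches}
    Let Assumption \ref{B1} hold. There are countably many patches such that every $x \in c^{-1}(0)$ lies in one of them with $\rho = \rk Dc(x)$, $T_x X = K_0(x)$ and defect $\kappa(x)$.
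\end{lemma}
\begin{proof}
    Fix $\rho$ and $e$, and let $E$ be the set of $x \in c^{-1}(0)$ with $\rk Dc(x) = \rho$ and $\kappa(x) = e$. For $x^0 \in E$, choose $\rho$ components $\hat c$ of $c$ with independent gradients at $x^0$. Parametrize $\hat c^{-1}(0)$ near $x^0$ by $C^{p+2}$-coordinates $y \in \R^{n-\rho}$, and let $\tilde c(y)$ be the restriction of $c$.

    Let $x \in E$ be close to $x^0$, with coordinates $y$. Then $K(x) = \ker D\hat c(x)$. For each component $c_i$ there is $a^i \in \R^\rho$ such that $c_i - (a^i)^\top \hat c$ has zero gradient at $x$. The coefficient vectors of these combinations span $\ker Dc(x)^\top$, and their restrictions to $\hat c^{-1}(0)$ are the $\tilde c_i$. Hence $D\tilde c(y) = 0$ and, in our coordinates, $\cQ(x)$ is spanned by the Hessians $\nabla^2 \tilde c_i(y)$. So $K_0(x)$ is the kernel of the derivative of the $C^{p+1}$-map $D\tilde c$ at $y$, and this derivative has rank $e$.

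    Choose $e$ entries of $D\tilde c$ with independent derivatives at $x^0$, and let $X$ be their common zero set in $\hat c^{-1}(0)$ near $x^0$. It is a $C^{p+1}$-manifold of dimension $n - \rho - e$ which contains all $x \in E$ near $x^0$. At these points $K_0(x) \subseteq T_x X$, and the dimensions agree. Countably many such neighborhoods cover $E$.
\end{proof}

\begin{theorem} \label{thm:flat}
    Let Assumption \ref{B1} hold. For almost every $v \in \R^n$ it holds:
    \begin{itemize}
        \item[a)] The points at which $C_v$ is not piecewise flat lie in countably many $C^1$-submanifolds of dimension at most $p - 3$. In particular, if $p \leq 2$, then $C_v$ is piecewise flat at every point.
        \item[b)] If $p = 3$ and $C_v$ is not piecewise flat at $(x,\lambda)$, then for some system with $(x,\lambda) \in \cl(S_v^\sigma)$, the space $\cQ(x)$ is spanned by a single form, which is $w_1^2 + w_2^2 - w_3^2$ in suitable linear coordinates on $K(x)$.
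    \end{itemize}
\end{theorem}
\begin{proof}
    Let $v$ satisfy Lemma \ref{lem:sard} for all patches from Lemma \ref{lem:patches} and all systems. For each system, the points of $\cl(S_v)$ with $\kappa(x) = e$ then lie in countably many submanifolds of dimension $p - e$. In particular, $\kappa(x) \leq p$ on $\cl(S_v)$.

    Suppose that $Q(x)$ is a finite union of subspaces $T_a$. As $Q(x) + K_0(x) = Q(x)$, we may assume that they all contain $K_0(x)$. Then $\dim V(T_a) = p$ by Lemma \ref{lem:sard} b), and $S_v$ is piecewise flat at $(x,\lambda)$ by Lemma \ref{lem:cone}. By Lemma \ref{lem:decomp}, $C_v$ is piecewise flat at a point if this is the case for all systems whose set $\cl(S_v^\sigma)$ contains that point.

    It remains to study common zero sets of quadratic forms on $K(x)/K_0(x)$, which has dimension $\kappa(x)$. A nonzero form in at most two variables vanishes on at most two lines. So for $\kappa(x) \leq 2$, the set $Q(x)$ is a union of at most two subspaces. This proves a).

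    Let $\kappa(x) = 3$. Two linearly independent ternary quadratic forms are either coprime or share a real linear factor. In the first case they have finitely many common zero lines by B\'ezout's theorem. In the second case their common zero set is the union of a plane and a line. Thus, if $\dim \cQ(x) \geq 2$, then $Q(x)/K_0(x)$ lies in finitely many subspaces of dimension at most two. By the previous paragraph, it is then a finite union of subspaces. If $\dim \cQ(x) = 1$, then the generator is nondegenerate on $K(x)/K_0(x)$. If it is definite, then $Q(x) = K_0(x)$. The only remaining case is the one in b).
\end{proof}

\begin{remark} \label{rem:tangent}
    The computation of the tangent direction after a kink is named in \cite{GBP} as a missing ingredient for path-following methods. For almost every $v$, the proof gives a finite list of candidates. If $p = 1$, then $\kappa(x) \leq 1$, so $Q(x) = K_0(x)$ and each system contributes only the line $V(K_0(x))$. If $p = 2$, then each system contributes at most two planes, which are found by factoring a binary quadratic form and solving the linear system in \eqref{eq:V}.
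\end{remark}

\subsection{The structure of $C_v$ for tame regularization terms}

Tangent cones do not detect thin parts of a set, so more is needed to cover $S_v$ by manifolds. Let Assumption \ref{B2} hold, let $M \neq \emptyset$ and put $d := n - m$. We fix a bounded open ball $O \subseteq \R^n$, on which all selection functions are definable. Let
\begin{align*}
    Y := (\cl(M) \setminus M) \cap O.
\end{align*}
This set is closed in $O$, we have $\rk Dc \leq m - 1$ on $Y$, and $\dim Y \leq d - 1$ by (T1). The pairs $(x,T)$ with $x \in Y$ and $T \in \cT_M(x)$ belong to the closure of the $d$-dimensional set $\{(x,T_x M) : x \in M \cap O\}$, but not to this set itself. So they form a set of dimension at most $d - 1$. By (T1) again,
\begin{align*}
    Y_\infty := \{ x \in Y : \cT_M(x) \text{ is infinite} \}
\end{align*}
has dimension at most $d - 2$.

Using (T2), choose a $C^{p+1}$ Whitney stratification of $\cl(M) \cap O$ which is compatible with $Y$ and $Y_\infty$. We require that on each stratum $X$, the gradients of all selection functions are $C^{p+1}$, and the gradients of a fixed sublist $\hat c$ of $c$ form a basis of $\im Dc^\top$. Since $c$ vanishes on $X$, we have $T_x X \subseteq K(x)$. So each stratum is a patch, and it carries all points $(x,\lambda) \in \cl(S_v)$ with $x \in X$.

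Let $Y'$ be the union of the strata in $Y$ of dimension at most $d - 2$. It is closed in $O$ and contains $Y_\infty$. The defects satisfy
\begin{align} \label{eq:defect}
    e \geq n - (d-1) - (m-1) = 2 \quad \text{if } X \subseteq Y, \qquad e \geq 3 \quad \text{if } X \subseteq Y'.
\end{align}
Dimension counts of this kind are also the basis of the genericity results in \cite{BDL,DIL}. The next lemma is what allows us to pass through the points of defect two.

\begin{lemma} \label{lem:isotropic}
    Let $x \in (\cl(M) \cap O) \setminus Y'$ and let $X$ be its stratum. Then $\cT_M(x)$ is finite, and every $T \in \cT_M(x)$ is isotropic and contains $T_x X$.
\end{lemma}
\begin{proof}
    For $x \in M$ this is clear, since $\cT_M(x) = \{K(x)\}$ and $\cQ(x) = \{0\}$. Otherwise $X \subseteq Y$ and $\dim X = d - 1$, and $\cT_M(x)$ is finite because $x \notin Y_\infty$.

    Let $T \in \cT_M(x)$. Continuity of $Dc$ gives $T \subseteq K(x)$. The $d$-dimensional strata are open in $M$ and their union is dense in $M \cap O$. So there are points $x^\nu \to x$ in one of them with $T_{x^\nu}M \to T$. For large $\nu$, let $y^\nu$ be a point of $X$ nearest to $x^\nu$. We may assume that $(x^\nu - y^\nu)/\|x^\nu - y^\nu\|$ converges to a unit vector $w$, which is orthogonal to $T_x X$. By (T2) and $\dim T = d$,
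    \begin{align} \label{eq:split}
        T = T_x X \oplus \R w.
    \end{align}

    Let $Dc(x)^\top \theta = 0$ and let $q \in \cQ(x)$ be the corresponding form. As $Dc$ has constant rank on $X$, we can extend $\theta$ to a $C^1$-map $\theta(y)$, for $y \in X$ near $x$, with $Dc(y)^\top \theta(y) = 0$. Differentiating in a direction $u \in T_x X$ shows that $\nabla^2(\theta^\top c)(x)u \in \im Dc(x)^\top$. Hence $q(u,\cdot) = 0$. Furthermore, the function $\theta(y^\nu)^\top c$ vanishes at $y^\nu$ together with its gradient, and it also vanishes at $x^\nu$. Taylor's theorem gives
    \begin{align*}
        0 = (x^\nu - y^\nu)^\top \nabla^2(\theta^\top c)(x) (x^\nu - y^\nu) + o(\|x^\nu - y^\nu\|^2),
    \end{align*}
    so $q(w,w) = 0$. By \eqref{eq:split}, $q$ vanishes on $T \times T$.
\end{proof}

We can now prove our main result.

\begin{theorem} \label{thm:tame}
    Let Assumption \ref{B2} hold. For almost every $v \in \R^n$, the following holds in every bounded subset of $\R^n \times \R^p$:
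    \begin{itemize}
        \item[a)] The points at which $C_v$ is not piecewise $C^{r-1}$ lie in finitely many $C^1$-submanifolds of dimension at most $p - 2$.
        \item[b)] The points at which $C_v$ is not piecewise $C^1$ lie in finitely many $C^1$-submanifolds of dimension at most $p - 3$. If the selection functions are analytic, then at each point outside these submanifolds, $C_v$ is piecewise $C^{1,\alpha}$ for some $\alpha > 0$.
    \end{itemize}
    In particular, $C_v$ is piecewise $C^{r-1}$ at every point if $p = 1$, and piecewise $C^1$ at every point if $p = 2$.
\end{theorem}
\begin{proof}
    By Lemma \ref{lem:decomp}, and since countably many balls exhaust $\R^n$, it suffices to consider one system and one ball $O$. If the selection functions are analytic, we work in $\Ran$. Let $v$ satisfy Lemma \ref{lem:sard} for all strata. By \eqref{eq:defect}, the points of $\cl(S_v)$ with $x \in Y$ lie in finitely many submanifolds of dimension at most $p - 2$, and those with $x \in Y'$ lie in finitely many of dimension at most $p - 3$.

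    Let $z^0 = (x^0,\lambda^0) \in \cl(S_v)$ with $x^0 \in O \setminus Y'$. Choose $R > 1 + \|\lambda^0\|_1$ and define
    \begin{align*}
        \cN := \{ (x, Dc(x)^\top b) : x \in M \cap O, \ \|b\| < R \}, \qquad \Theta(x,\lambda) := (x, v - \nabla_x \ell(x,\lambda)).
    \end{align*}
    The set $\cN$ is open in the normal bundle of $M$, so it is a definable $n$-dimensional $C^{r-1}$-submanifold of $\R^{2n}$. The map $\Theta$ is $C^{r-1}$, and $S_v \subseteq \Theta^{-1}(\cN)$ near $z^0$.

    For a subspace $T \subseteq \R^n$ let
    \begin{align*}
        L(x,b,T) := \{ (w,\eta) \in T \times \R^n : \eta - \nabla^2(b^\top c)(x) w \perp T \}.
    \end{align*}
    The tangent space of $\cN$ at $(x, Dc(x)^\top b)$ is $L(x,b,T_x M)$. Since $b$ is bounded, every element of $\cT_\cN(x,\xi)$ has the form $L(x,b,T)$ with $T \in \cT_M(x)$ and $Dc(x)^\top b = \xi$. If $x \in O \setminus Y'$, then by Lemma \ref{lem:isotropic} there are finitely many such $T$, and they are isotropic. So $L(x,b,T)$ does not depend on the choice of $b$, and $\cT_\cN(x,\xi)$ is finite.

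    As $O \setminus Y'$ is open, Lemma \ref{lem:cover} applies at $\Theta(z^0)$. It covers $\cN$ near this point by finitely many $n$-dimensional $C^1$-submanifolds $\cN_a$, whose tangent spaces at $\Theta(z^0)$ are $L(x^0,b,T_a)$ with $T_a \in \cT_M(x^0)$ and a multiplier $b$. From $D\Theta(z^0)(w,\delta) = (w, -\nabla_x^2 \ell(z^0) w - B\delta)$ we obtain
    \begin{align*}
        D\Theta(z^0)^{-1}\big( L(x^0,b,T_a) \big) = V(T_a).
    \end{align*}
    By Lemmas \ref{lem:isotropic} and \ref{lem:sard} b), this space has dimension $p$, that is, codimension $n$. So $\Theta$ is transversal to $\cN_a$ at $z^0$, and $\Theta^{-1}(\cN_a)$ is a closed $p$-dimensional $C^1$-submanifold of a neighborhood of $z^0$. These manifolds cover $S_v$ near $z^0$. For analytic selection functions, the $\cN_a$ are $C^{1,\alpha}$ and $\Theta$ is $C^2$, so the preimages are $C^{1,\alpha}$. This proves b).

    If $x^0 \notin Y$, then $x^0 \in M$. In this case we replace the $\cN_a$ by the full normal bundle of $M$, which is $C^{r-1}$, and the same transversality argument proves a).
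\end{proof}

\begin{remark}
    If all differences $g_j^i - g_j^{i'}$ are affine, as for the $\ell^1$-norm or the hinge loss, then $Y$ is empty for every system. In this case the proof shows that for almost every $v$, $C_v$ is piecewise $C^{r-1}$ everywhere, for any $p$. The threshold is therefore caused by curved boundaries between the pieces.
\end{remark}

\subsection{The structure of the solution map for convex analytic problems}

We finally describe what remains true for all $p$ and all $v$. Let Assumption \ref{B3} hold. On a bounded ball, each $g_j$ is definable in $\Ran$. Indeed, consider the set on which a given pattern of equalities between its selection functions holds. By continuity, $g_j$ coincides with a single selection function on each of the finitely many connected components of this set. It follows that $x_v$ is locally definable in $\Ran$, that is, subanalytic.

Along a curve, a subanalytic map is in general only a series in fractional powers. We first show that such powers do not occur for $x_v$. (For derivatives of first and second order in parametric programs with nonunique multipliers, see \cite{RD,KhPa}.) We use the known principle that a proximal linearization step is about as long as the distance to the solution \cite{DL}. The lower bound on the Hessians of essentially active selection functions below also appears in \cite{LP}.

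\begin{lemma} \label{lem:arcs}
    Let Assumption \ref{B3} hold and let $\lambda : (-\varepsilon,\varepsilon) \to \R^p_{>0}$ be analytic. Then $x(t) := x_v(\lambda(t))$ is given by a convergent power series in $t$ for small $t \geq 0$.
\end{lemma}
\begin{proof}
    Otherwise, by (T4), $x(t) = y(t) + d(t)$ with a polynomial $y$ and $\|d(t)\| \sim a t^\gamma$, where $a > 0$ and $\gamma > 0$ is not an integer. Let $F(x,t)$ be the objective of \eqref{eq:problem} at $\lambda(t)$, and let $F_i(x,t)$ be its analytic selection functions. Choose $\mu > 0$ with $\nabla^2 f \succeq 4\mu I$. From now on, $t$ runs through a sequence $t \downarrow 0$ along which the set $J$ of essentially active indices of $F(\cdot,t)$ at $x(t)$ is constant.

    For $i \in J$, the function $F_i(\cdot,t)$ equals $F(\cdot,t)$ on an open set whose closure contains $x(t)$. Hence $\nabla_x^2 F_i(x(t),t) \succeq 4\mu I$. By continuity, there are $L > 0$ and a ball $U$ around $x(0)$ such that $2\mu I \preceq \nabla_x^2 F_i \preceq 2LI$ on $U$ for all $i \in J$ and small $t$. We omit $t$ from the notation and define
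    \begin{align*}
        H(w) := \max_{i \in J} F_i(y + w), \qquad G(w) := \max_{i \in J} \big( F_i(y) + \nabla F_i(y)^\top w \big) + \mu\|w\|^2.
    \end{align*}
    Let $u$ be the minimizer of $G$ on $\R^n$, so that $G(w) \geq G(u) + \mu\|w - u\|^2$. By \eqref{eq:subdiff}, $0 \in \partial H(d)$. Thus, whenever $y + w \in U$,
    \begin{align} \label{eq:sandwich}
        G(w) \leq H(w) \leq G(w) + L\|w\|^2, \qquad H(w) \geq H(d) + \mu\|w - d\|^2.
    \end{align}

    If $\|u - d\| \geq \|d\|$, put $s := \|d\|/\|u - d\|$ and $w := d + s(u - d)$. Then $\|w\| \leq 2\|d\|$, so $y + w \in U$ for small $t$. Convexity of $G$ and \eqref{eq:sandwich} give
    \begin{align*}
        s\mu\|u - d\|^2 \leq G(d) - G(w) \leq H(d) - H(w) + L\|w\|^2 \leq 4L\|d\|^2,
    \end{align*}
    that is, $\|u - d\| \leq 4L\|d\|/\mu$. So $\|u\| = O(\|d\|)$ in any case, and $y + u \in U$ for small $t$. Then \eqref{eq:sandwich} also gives
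    \begin{align*}
        \mu\|u - d\|^2 \leq H(u) - H(d) \leq G(u) - G(d) + L\|u\|^2 \leq L\|u\|^2,
    \end{align*}
    so $\|d\| = O(\|u\|)$. Hence $\|u\|/t^\gamma$ stays between two positive constants.

    On the other hand, by Carath\'eodory's theorem there is $J' \subseteq J$ such that the gradients $a^i := \nabla F_i(y)$, $i \in J'$, are affinely independent and, for some $\beta$ and $\tau$,
    \begin{align*}
        2\mu u + \sum_{i \in J'} \beta_i a^i = 0, \qquad \sum_{i \in J'} \beta_i = 1, \qquad F_i(y) + (a^i)^\top u = \tau \quad \forall i \in J'.
    \end{align*}
    This square linear system for $(u,\beta,\tau)$ is nonsingular. Indeed, a solution of the homogeneous system satisfies $2\mu\|u\|^2 = -\tau \sum_i \beta_i = 0$, so $\tau = 0$, and then $\beta = 0$ by affine independence. Pass to a subsequence with constant $J'$. The coefficients are analytic in $t$, so by Cramer's rule $u$ is the value at $t$ of a fixed meromorphic map. Such a map vanishes identically or has integer order at $0$. This contradicts $\gamma \notin \mathbb{Z}$.
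\end{proof}

Let $U \subseteq \R^p$ be open and $E \subseteq U$ compact. A \emph{cover of $E$ by local blowings-up} is a finite family of analytic maps $\pi_a : W_a \to U$ on open sets $W_a \subseteq \R^p$, each a chart of a finite composition of local blowings-up with smooth centers, such that $E \subseteq \bigcup_a \pi_a(E_a)$ for some compact sets $E_a \subseteq W_a$. A typical chart is $(\xi_1,\xi_2) \mapsto (\xi_1,\xi_1\xi_2)$.

We use Parusi\'nski's rectilinearization theorem (\cite{Par}, Theorem 2.7; see also \cite{Rai}) in the following form. If $h : U \to \R$ is continuous and subanalytic, then there is such a cover with the property that for each $a$, there are positive integers $N_1, \dots, N_p$ for which
\begin{align} \label{eq:power}
    y \mapsto h\big( \pi_a(\epsilon_1 y_1^{N_1}, \dots, \epsilon_p y_p^{N_p}) \big)
\end{align}
is analytic for all signs $\epsilon \in \{-1,1\}^p$. The next theorem says that for solution maps, the powers are not needed. It is an analogue of the result of Kurdyka and Paunescu \cite{KuPu} on eigenvalues of analytic families of symmetric matrices.

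\begin{theorem} \label{thm:blowup}
    Let Assumption \ref{B3} hold and let $v \in \R^n$ be arbitrary. Every compact set $E \subseteq \R^p_{>0}$ has a cover by local blowings-up $\pi_a$ such that each $x_v \circ \pi_a$ is $PC^\omega$ around every point. If $p = 1$, then $x_v$ itself is $PC^\omega$ around every $\lambda > 0$.
\end{theorem}
\begin{proof}
    For $p = 1$, apply Lemma \ref{lem:arcs} to the curves $\lambda \pm t$. In general, let $h$ be the first component of $x_v$ and choose a cover as in \eqref{eq:power}. Let $\xi^0 \in W_a$, and let $\epsilon$ be such that the closed orthant $\{ \xi : \epsilon_l \xi_l \geq 0 \ \forall l \}$ contains $\xi^0$. On this orthant put $y_l := (\epsilon_l \xi_l)^{1/N_l}$, and expand \eqref{eq:power} into a convergent power series around the point corresponding to $\xi^0$.

    If $\xi_l^0 \neq 0$, then $y_l$ is an analytic function of $\xi_l$ near $\xi_l^0$. If $\xi_l^0 = 0$, write the series as $\sum_\nu h_\nu(y') y_l^\nu$, where $y'$ denotes the other variables. For each fixed $y'$, Lemma \ref{lem:arcs} applies to the image under $\pi_a$ of the line $\xi_l = \epsilon_l t$. It shows that $\sum_\nu h_\nu(y') t^{\nu/N_l}$ is a power series in $t$. Hence $h_\nu = 0$ unless $N_l$ divides $\nu$. So the series contains $y_l$ only through $y_l^{N_l} = \epsilon_l \xi_l$.

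    Consequently, on each closed orthant containing $\xi^0$, the function $h \circ \pi_a$ agrees near $\xi^0$ with a function that is analytic on a full neighborhood of $\xi^0$. Thus it is $PC^\omega$ around $\xi^0$. This property is preserved under composition with analytic maps. We can therefore repeat the argument for the second component of $x_v \circ \pi_a$ on $E_a$, and so on.
\end{proof}

\section{Examples} \label{sec:examples}

\subsection{Sharpness}

All of the following counterexamples have the same form. Let $n = p$, $g_0 = 0$ and
\begin{align} \label{eq:family}
    g_1(x) = x_1 + \psi(x) + |\phi(x)|, \qquad g_j(x) = x_j \quad \text{for } j \geq 2.
\end{align}
Here $\phi$ and $\psi$ are $C^\infty$-functions which vanish at $0$ together with their gradients, and both $\psi + \phi$ and $\psi - \phi$ are convex. Then $g_1$ is convex and $PC^\infty$ with two selection functions.

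\begin{theorem} \label{thm:sharp}
    In each of the following cases there are convex regularization terms of the form \eqref{eq:family} with the stated property at $z^0 := (0,\lambda^0) \in C_v$, for every $f \in C^2$ and every $v$ with $\lambda^0 := v - \nabla f(0) \in \R^p_{>0}$.
    \begin{itemize}
        \item[a)] For $p \geq 3$: the selection functions are quadratic, and $C_v$ is not piecewise flat at $z^0$.
        \item[b)] For $p = 2$ and any given $\alpha \in (0,1]$: the selection functions are polynomials, and $C_v$ is not piecewise $C^{1,\alpha}$ at $z^0$.
        \item[c)] For $p = 1$: the selection functions are $C^\infty$ (but not tame), and $C_v$ is not piecewise $C^1$ at $z^0$.
    \end{itemize}
\end{theorem}
\begin{proof}
    For $x$ near $0$ and $\theta \in [-1,1]$, the linear system
    \begin{align*}
        \lambda + \lambda_1 \big( \nabla\psi(x) + \theta\nabla\phi(x) \big) = v - \nabla f(x)
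    \end{align*}
    has a unique solution $\lambda(x,\theta)$. It is $C^1$ and positive, and $\lambda(0,\theta) = \lambda^0$. Let $M := \{ x : \phi(x) = 0, \ \nabla\phi(x) \neq 0 \}$. For $x \in M$ near $0$, the point $z(x,\theta) := (x,\lambda(x,\theta))$ belongs to $C_v$, and $\partial_\theta \lambda \neq 0$. So for $x$ near $0$, the map $z$ is an immersion of the $p$-dimensional manifold $M \times (-1,1)$ into $C_v$, whose tangent spaces project onto $T_x M$. Moreover, $\|z(x,\theta) - z^0\| = O(\|x\|)$. We will use that if finitely many closed sets cover a manifold, then one of them has an interior point.

    a) Let $\phi(x) = x_1^2 + x_2^2 - x_3^2$ and $\psi(x) = \|x\|^2$. Differentiating $z(tw,\theta)$ at $t = 0$ shows that the tangent cone of $C_v$ at $z^0$ contains
    \begin{align*}
        \big( w, \ -\nabla^2 f(0)w - \lambda_1^0 (\nabla^2\psi(0) w + \theta\nabla\phi(w)) \big) \qquad \text{for } (w,\theta) \in M \times (-1,1).
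    \end{align*}
    This is again an immersion. If its image were covered by finitely many $p$-dimensional subspaces, then one of them would be its tangent space on a nonempty open subset of $M \times (-1,1)$. So $T_w M$ would be constant on a nonempty open subset of $M$, which is false for this cone.

    b) Choose an integer $N > 1/\alpha$ and let $\phi(x) = x_2^N - x_1^{N+1}$ and $\psi(x) = C(\|x\|^2 + \|x\|^{2N})$ with $C$ large. The set $M$ contains the curve $x_2 = x_1^{1+1/N}$, $x_1 > 0$, which has slope $s(x) = (1 + 1/N)x_1^{1/N}$. Suppose that $C_v$ is piecewise $C^{1,\alpha}$ at $z^0$. Then one of the covering surfaces $S$ contains open pieces of our immersion around points $z^\nu = z(x^\nu,\theta_\nu)$, where $x^\nu \to 0$ along this curve. In particular, $z^0 \in S$.

    All $(w,\delta) \in T_{z^\nu}S$ satisfy $w_2 = s(x^\nu)w_1$, so $T_{z^0}S \subseteq \{w_2 = 0\}$. Since $D_x\lambda$ is bounded, $T_{z^\nu}S$ contains a vector $(1, s(x^\nu), \delta^\nu)$ with bounded $\delta^\nu$. Its distance to $T_{z^0}S$ is at least $s(x^\nu)$. H\"older continuity of the tangent spaces gives $s(x^\nu) = O(\|z^\nu - z^0\|^\alpha) = O((x_1^\nu)^\alpha)$, which contradicts $\alpha > 1/N$.

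    c) Let $\phi(x) = e^{-1/x^2}\sin(1/x)$ with $\phi(0) = 0$, and $\psi(x) = Cx^2$ with $C$ large. The set $M$ contains the points $x^\nu = 1/(\nu\pi)$, and $z(x^\nu,\cdot)$ parametrizes a segment in the direction $(0,1)$. If $C_v$ were piecewise $C^1$ at $z^0$, then one of the covering curves would contain subsegments of infinitely many of them. Its tangent at $z^0$ would be spanned by $(0,1)$. But the curve contains points $z^0 + (x^\nu, O(x^\nu))$, which is a contradiction.
\end{proof}

These singularities do not come from including $\lambda$ in the path. If we add variables $u \in \R^p$ and replace $f$ by $f(x) + \frac12\|u\|^2$ and $g_j$ by $g_j(x) - u_j$, then the set of critical points $(x,u)$ is a translate of $C_v$. The next example shows that two further hypotheses are needed for $p = 2$.

\begin{example} \label{ex:two}
    a) \emph{Exceptional values of $v$ exist.} In Theorem \ref{thm:sharp} a), let $p = 3$, $f(x) = \frac12\|x\|^2$, $v = (1,1,1)^\top$ and $\delta := \lambda - v$. The optimality conditions at a point with $\|(x_1,x_2)\| = |x_3| = s > 0$ give
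    \begin{align*}
        (1 + 2\lambda_1(1 + \theta))s = \|(\delta_1,\delta_2)\|, \qquad (1 + 2\lambda_1(1 - \theta))s = |\delta_3|.
    \end{align*}
    They are solvable with $|\theta| \leq 1$ if $\delta$ is small and $\frac12|\delta_3| < \|(\delta_1,\delta_2)\| < 2|\delta_3|$. There, the solution satisfies
    \begin{align*}
        |x_3| = \frac{\sqrt{\delta_1^2 + \delta_2^2} + |\delta_3|}{2 + 4\lambda_1}.
    \end{align*}
    Setting $\lambda_3 = \lambda_1$ gives a problem with the two regularization terms $g_1 + g_3$ and $g_2$. The directional derivative of its solution map at $(1,1)$ is not piecewise linear, so the map is not $PC^1$ there.

    b) \emph{Tameness and convexity do not replace $PC^2$.} Let $n = p = 2$, $f(x) = \frac12\|x\|^2$, $g_j(x) = x_j$ for $j \in \{1,2\}$, and $g_0(x) = \sqrt{x_1^4 + x_2^4}$. The function $g_0$ is convex, semialgebraic and $C^1$. For every $v \in \R^2_{>0}$, the tangent cone of $C_v$ at $(0,v)$ is the graph of $w \mapsto -w - \nabla g_0(w)$. This map is not linear on any open set, so $C_v$ is not piecewise flat there.
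\end{example}

Table \ref{tab:overview} summarizes the results for convex analytic problems.

\begin{table}[ht]
    \centering
    \caption{Local regularity of the solution map $x_v$ on $\R^p_{>0}$ under Assumption \ref{B3}.}
    \label{tab:overview}
    \medskip
    \begin{tabular}{|l|c|c|c|}
        \hline
        & $p = 1$ & $p = 2$ & $p \geq 3$ \\ \hline
        every $v$ & $PC^\omega$ & in general not $PC^1$ & in general not $PC^1$ \\ \hline
        almost every $v$ & $PC^\omega$ & $PC^{1,\alpha}$, no uniform $\alpha > 0$ & in general not $PC^1$ \\ \hline
        every $v$, after blowings-up & $PC^\omega$ & $PC^\omega$ & $PC^\omega$ \\ \hline
    \end{tabular}
\end{table}

\subsection{Proximal mappings}

For a convex function $g$, let $\prox_g(y) := \argmin_x g(x) + \frac12\|x - y\|^2$. For convex $PC^2$-functions, this map was shown to be $PC^1$ under a constraint qualification in \cite{MQS}. For tame selection functions, no such condition is needed outside a set of codimension three.

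\begin{corollary}
    Let $g : \R^n \to \R$ be convex and $PC^r$, $r \geq 2$, with tame selection functions. Then $\prox_g$ is $PC^{r-1}$ around every point outside a closed set of Hausdorff dimension at most $n - 2$. It is $PC^1$ around every point outside a closed set of Hausdorff dimension at most $n - 3$, which is empty for $n \leq 2$.
\end{corollary}
\begin{proof}
    Let $p = n$, $f(x) = \frac12\|x\|^2$, $g_0 = g$ and $g_j(x) = x_j$. Then $x_v(\lambda) = \prox_g(v - \lambda)$. Every bounded set lies in $v - \R^n_{>0}$ for some $v$ to which Theorem \ref{thm:tame} applies. The claim follows with Lemma \ref{lem:graph} a).
\end{proof}

The bound $n - 3$ is attained by $g(x) = 2\max\{x_1^2 + x_2^2, x_3^2\}$, by the computation in Example \ref{ex:two} a) with the weight $\lambda_1$ of the maximum fixed to one.

\subsection{Exact penalty method}

Consider the minimization of an analytic function $f$ subject to analytic constraints $h_i \leq 0$ and $\tilde h_i = 0$. Split the constraints into $p$ groups, and let $g_j$ be the sum of the terms $\max\{h_i,0\}$ and $|\tilde h_i|$ in group $j$. For $p = 1$, the critical path was studied in \cite{GBP} under the linear independence constraint qualification at all points of $\R^n$. Theorem \ref{thm:tame} needs no constraint qualification. For almost every $v$, the critical path is piecewise analytic for one penalty weight and piecewise $C^1$ for two.

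For three weights, take the constraints $x_j + 1 \leq 0$ in $\R^3$, one in each group, and add $x_1^2 + x_2^2 - x_3^2 = 0$ to the first group. Near $0$ and up to constants, this gives \eqref{eq:family} with $\psi = 0$. The proof of Theorem \ref{thm:sharp} a) did not use convexity, so the critical path fails to be piecewise flat for an open set of $v$.

\section{Conclusion} \label{sec:conclusion}

For fixed tame $PC^2$ regularization terms, a sufficiently smooth objective and a generic linear perturbation, the critical regularization path is piecewise $C^1$ when there are at most two regularization parameters. For three or more, curved tangent cones can persist under all small $C^2$ perturbations of the objective. Generically they are confined to codimension three, and for convex analytic problems they are removed by local blowings-up. Several questions remain open:
\begin{itemize}
    \item The smoothness $C^{p+2}$ in Assumptions \ref{B1} and \ref{B2} is needed for Sard's theorem. We do not know the optimal order.
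    \item Remark \ref{rem:tangent} gives finitely many candidate tangent spaces, but the number of systems can be exponential. An efficient path-following method needs a rule for selecting the relevant ones.
    \item Theorem \ref{thm:blowup} is restricted to convex problems, and its proof gives no bound on the number of blowings-up.
\end{itemize}

\clearpage
\begin{center}
    \bfseries SUPPLEMENTARY MATERIAL
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{SM\arabic{section}}

\section{Proof of Lemma \ref{lem:graph}} \label{SM:graph}

a) If $x(\cdot)$ is $PC^s$, then the graphs of its selection functions cover $S$. Conversely, let finitely many closed submanifolds $S_a$ cover $S$ near $z^0$. The relatively closed sets $D_a := \{ \lambda : (x(\lambda),\lambda) \in S_a \}$ cover a neighborhood of $\lambda^0$. Since there are finitely many, so do the sets $\cl(\interior(D_a))$. After shrinking the neighborhood, we may discard all $a$ with $\lambda^0 \notin \cl(\interior(D_a))$.

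For the remaining $a$, Rademacher's theorem gives points $\lambda^\nu \to \lambda^0$ in $\interior(D_a)$ at which $x(\cdot)$ is differentiable. The tangent space of $S_a$ at $(x(\lambda^\nu),\lambda^\nu)$ is the graph of $Dx(\lambda^\nu)$. These matrices are bounded, so $T_{z^0}S_a$ is also the graph of a linear map. By the implicit function theorem, $S_a$ is the graph of a $C^s$-map near $z^0$. These maps are selection functions of $x(\cdot)$. The same proof applies to $C^{1,\alpha}$.

b) If a Lipschitz map is directionally differentiable, then the tangent cone of its graph is the graph of its directional derivative. This proves one implication. Conversely, let the tangent cone lie in finitely many $p$-dimensional subspaces. Let $\Lambda_1, \dots, \Lambda_l$ be the distinct linear maps $\R^p \to \R^n$ whose graphs are among them. The remaining subspaces project to proper subspaces of $\R^p$.

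On the closed unit ball of $\R^p$, consider the maps $x_t(\delta) := (x(\lambda^0 + t\delta) - x(\lambda^0))/t$. By the Arzel\`a--Ascoli theorem, $t \mapsto x_t$ is a continuous curve in a compact set with respect to the uniform norm. So its set of cluster points for $t \downarrow 0$ is nonempty and connected. The graph of each cluster point lies in the tangent cone. By continuity, each cluster point is therefore a continuous selection of $\Lambda_1, \dots, \Lambda_l$.

There are only finitely many such selections. Indeed, the set on which the $\Lambda_a$ take pairwise distinct values is dense and has finitely many connected components, and on each component a continuous selection agrees with one $\Lambda_a$. Hence there is exactly one cluster point. It is the directional derivative, and it is piecewise linear.

\section{Proof of Lemma \ref{lem:cover}} \label{SM:cover}

By (T3), it suffices to cover a definable quasiconvex set $A \subseteq \cN$ with $y^0 \in \cl(A)$ by one submanifold near $y^0$.

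Let $y \in \cl(A)$ be close to $y^0$. In the Grassmannian, choose neighborhoods of the finitely many elements of $\cT_\cN(y)$ with pairwise disjoint closures. By compactness, $T_{y'}\cN$ lies in their union for all $y' \in \cN$ near $y$. Any two points of $A$ near $y$ are joined by a path in $A$ which stays near $y$, so their tangent spaces lie in the same neighborhood. Thus
\begin{align*}
    \tau(y) := \lim_{A \ni y' \to y} T_{y'}\cN \in \cT_\cN(y)
\end{align*}
exists. The map $\tau$ is continuous and definable on $\cl(A)$ near $y^0$. Let $\varpi$ be a modulus of continuity of $\tau$ on a compact neighborhood of $y^0$ in $\cl(A)$, where subspaces are identified with their orthogonal projections.

Let $y, y' \in A$ be close to $y^0$, and join them in $A$ by a path of length at most $C\|y' - y\|$. Its velocity is tangent to $\cN$. Integrating the component of the velocity orthogonal to $\tau(y)$ gives
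\begin{align} \label{eq:whitney}
    \dist(y' - y, \tau(y)) \leq C\|y' - y\| \, \varpi(C\|y' - y\|).
\end{align}
By continuity, the same estimate holds on $\cl(A)$ near $y^0$.

Let $E$ be the intersection of $\cl(A)$ with a sufficiently small closed ball around $y^0$. By \eqref{eq:whitney}, the orthogonal projection onto $\tau(y^0)$ is bi-Lipschitz on $E$. So $E$ is the graph of a map $h$ from a compact subset of $\tau(y^0)$ to $\tau(y^0)^\perp$. For $y = (u,h(u)) \in E$, the space $\tau(y)$ is the graph of a linear map $H(u)$ which depends continuously on $u$. In these terms, \eqref{eq:whitney} says that
\begin{align*}
    \|h(u') - h(u) - H(u)(u' - u)\| = o(\|u' - u\|)
\end{align*}
uniformly. By Whitney's extension theorem \cite{Whi}, $h$ extends to a $C^1$-map with derivative $H$ on the domain of $h$. The graph of the extension contains $E$ and has tangent space $\tau(y^0)$ at $y^0$.

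In $\Ran$, we can take $\varpi(t) = C't^\alpha$ with $\alpha \in (0,1)$ by (T4). Then $H$ is $\alpha$-H\"older continuous and the remainder above is $O(\|u' - u\|^{1+\alpha})$. So the extension can be chosen to be $C^{1,\alpha}$ (\cite{Ste}, Chapter VI).

\begin{thebibliography}{99}
\small

\bibitem{BGP} K. Bieker, B. Gebken, and S. Peitz, \emph{On the treatment of optimization problems with L1 penalty terms via multiobjective continuation}, IEEE Trans. Pattern Anal. Mach. Intell., 44 (2022).

\bibitem{BM} E. Bierstone and P. D. Milman, \emph{Semianalytic and subanalytic sets}, Publ. Math. IH\'ES, 67 (1988).

\bibitem{BDL} J. Bolte, A. Daniilidis, and A. S. Lewis, \emph{Generic optimality conditions for semialgebraic convex programs}, Math. Oper. Res., 36 (2011).

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J., 84 (1996).

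\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, \emph{Generic minimizing behavior in semialgebraic optimization}, SIAM J. Optim., 26 (2016).

\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, \emph{Error bounds, quadratic growth, and linear convergence of proximal methods}, Math. Oper. Res., 43 (2018).

\bibitem{EHJT} B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani, \emph{Least angle regression}, Ann. Statist., 32 (2004).

\bibitem{GBP} B. Gebken, K. Bieker, and S. Peitz, \emph{On the structure of regularization paths for piecewise differentiable regularization terms}, arXiv:2111.06775, 2021.

\bibitem{GG} M. Golubitsky and V. Guillemin, \emph{Stable Mappings and Their Singularities}, Springer, 1973.

\bibitem{HHIKT} N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto, \emph{Topology of Pareto sets of strongly convex problems}, arXiv:1904.03615, 2019.

\bibitem{HRTZ} T. Hastie, S. Rosset, R. Tibshirani, and J. Zhu, \emph{The entire regularization path for the support vector machine}, J. Mach. Learn. Res., 5 (2004).

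\bibitem{JJT} H. Th. Jongen, P. Jonker, and F. Twilt, \emph{Critical sets in parametric optimization}, Math. Programming, 34 (1986).

\bibitem{KhPa} B. Khatana and G. Panda, \emph{Second order directional derivative of optimal solution function in parametric programming problem}, Optimization Online, 2025.

\bibitem{Kur} K. Kurdyka, \emph{On a subanalytic stratification satisfying a Whitney property with exponent 1}, in Real Algebraic Geometry, Lecture Notes in Math. 1524, Springer, 1992.

\bibitem{KuPa} K. Kurdyka and A. Parusi\'nski, \emph{Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture}, Adv. Stud. Pure Math., 43 (2006).

\bibitem{KuPu} K. Kurdyka and L. Paunescu, \emph{Hyperbolic polynomials and multiparameter real-analytic perturbation theory}, Duke Math. J., 141 (2008).

\bibitem{LP} A. S. Lewis and F. M. Pirani, \emph{Strong growth and Goldstein subgradients in piecewise smooth optimization}, arXiv:2608.20642, 2026.

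\bibitem{MAC} P. Mestres, A. Allibhoy, and J. Cort\'es, \emph{Regularity properties of optimization-based controllers}, arXiv:2311.13167, 2023.

\bibitem{MQS} R. Mifflin, L. Qi, and D. Sun, \emph{Properties of the Moreau--Yosida regularization of a piecewise $C^2$ convex function}, Math. Program., 84 (1999).

\bibitem{PR} J.-S. Pang and D. Ralph, \emph{Piecewise smoothness, local invertibility, and parametric analysis of normal maps}, Math. Oper. Res., 21 (1996).

\bibitem{Par} A. Parusi\'nski, \emph{Subanalytic functions}, Trans. Amer. Math. Soc., 344 (1994).

\bibitem{Rai} A. Rainer, \emph{Quasianalytic multiparameter perturbation of polynomials and normal matrices}, arXiv:0905.0837, 2009.

\bibitem{RD} D. Ralph and S. Dempe, \emph{Directional derivatives of the solution of a parametric nonlinear program}, Math. Programming, 70 (1995).

\bibitem{Rob} S. M. Robinson, \emph{Generalized equations and their solutions, part II: Applications to nonlinear programming}, Math. Programming Stud., 19 (1982).

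\bibitem{RZ} S. Rosset and J. Zhu, \emph{Piecewise linear regularized solution paths}, Ann. Statist., 35 (2007).

\bibitem{Sard} A. Sard, \emph{The measure of the critical values of differentiable maps}, Bull. Amer. Math. Soc., 48 (1942).

\bibitem{Sch} S. Scholtes, \emph{Introduction to Piecewise Differentiable Equations}, Springer, 2012.

\bibitem{Ste} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{Whi} H. Whitney, \emph{Analytic extensions of differentiable functions defined in closed sets}, Trans. Amer. Math. Soc., 36 (1934).

\bibitem{ZL} H. Zhou and K. Lange, \emph{Path following in the exact penalty method of convex programming}, Comput. Optim. Appl., 61 (2015).

\bibitem{ZH} H. Zou and T. Hastie, \emph{Regularization and variable selection via the elastic net}, J. R. Stat. Soc. Ser. B, 67 (2005).

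\end{thebibliography}

\end{document}
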